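# Local dynamics for constraint satisfaction: finite-time chaos begins at the semidefinite threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every finite maximum constraint satisfaction problem, we locate the accuracy beyond which a local continuous-time solver cannot repel wrong answers without becoming chaotic. Our solvers have states in a fixed compact set, and each variable follows the average of fixed $C^1$ forces exerted by its constraints. These forces need not be gradients, so metrics of any signature are allowed.

The threshold is the integrality gap curve of the basic semidefinite program. Above it, suppose that all trajectories that keep giving wrong answers have Lyapunov exponent at least $\kappa>0$. Then for every $T$ there is an instance on which *every* trajectory amplifies perturbations at a rate of nearly $\kappa$ or more, on average over windows of length $T$. Below it, a gradient flow repels wrong answers at a uniform rate and has no such sensitivity. The threshold is $7/8$ for satisfiable 3-SAT. Finally, we give a chaotic solver of this form that settles on a solution of every satisfiable formula from almost every initial state, with no bound on the time.

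## Notations

- **Instances:** fix a finite alphabet $D$, an arity $k$, and a finite set $\Gamma$ of payoffs $R:D^k\to[0,1]$, one of which attains $1$. An instance $I$ has variables $v\in V$ and finitely many constraints $i$. Each constraint has a weight $w_i>0$, a payoff $R_i\in\Gamma$ and distinct variables $v_{i1},\dots,v_{ik}$. The weights sum to $1$, and $\mathrm{opt}(I)$ is the largest weighted payoff of an assignment. We write $(i,j)\sim v$ if $v_{ij}=v$. The degree of $v$ is $m_v=\sum_{(i,j)\sim v}w_i>0$.

- **Basic SDP:** for $\alpha\in D^k$, let $\mathbf e_\alpha=(1,\mathbf e_{\alpha_1},\dots,\mathbf e_{\alpha_k})\in\mathbb R^{1+k|D|}$. For a distribution $\mu$ on $D^k$, let $X(\mu)=\mathbb E_\mu[\mathbf e_\alpha\mathbf e_\alpha^\intercal]$. A solution consists of vectors $u_0,u_{v,a}$ and distributions $\mu_i$ such that, for all $i$, the Gram matrix of $(u_0,(u_{v_{ij},a})_{j,a})$ is $X(\mu_i)$. The maximum of $\sum_iw_i\mathbb E_{\mu_i}R_i$ is $\mathrm{sdp}(I)$.

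- **Gap curve:** for $c\in[0,1]$,
$$\boxed{\mathrm{SDP}(c)=\inf\{\mathrm{opt}(I):\mathrm{sdp}(I)\geqslant c\}}.$$
It is nondecreasing. Weighted disjoint unions show that it is convex, hence continuous on $(0,1)$.

- **Arrays:** $\mathcal L_I$ is the space of arrays $x=(x_{ij})$, with $x_{ij}\in\mathbb R^d$ for each constraint $i$ and $0\leqslant j\leqslant k$, normed by
$$\|x\|^2=\sum_iw_i\sum_{j=0}^k|x_{ij}|^2.$$
An array is *consistent* if, for $j\geqslant1$, the entry $x_{ij}$ depends only on $v=v_{ij}$. We then call it the state $x_v$ of $v$. The entry $x_{i0}$ is the belief state of constraint $i$.

- **Averaging:** $Q_I$ is the orthogonal projection onto consistent arrays. It fixes the belief states, and for $(i,j)\sim v$,
$$(Q_Ix)_{ij}=\sum_{(i',j')\sim v}\frac{w_{i'}}{m_v}\,x_{i'j'}.$$

## 1 Local dynamics

### 1.1 From pseudo-Riemannian gradients to local rules

Achab [2026] relaxes 3-SAT into a sum of clause losses with belief states, and equips the resulting space with an indefinite metric. We ask what any choice of loss, belief states and metric can achieve.

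**Definition 1** (Local rule). A local rule consists of a nonempty compact set $K\subset\mathbb R^d$, $C^1$ maps $f_R:\mathbb R^{(k+1)d}\to\mathbb R^{(k+1)d}$ for $R\in\Gamma$, and a random map $\rho$ from $K$ to distributions on $D$. Its dynamics on an instance $I$ is
$$\boxed{\dot x=Q_If(x)}\quad\text{where}\quad f(x)_i=f_{R_i}(x_{i0},\dots,x_{ik}).\tag{1}$$
We require the set of consistent arrays with entries in $K$ to be forward invariant. A *trajectory* is a solution in this set.

To read out an assignment, we draw $\rho$ once and then draw each variable independently from $\rho(x_v)$. The expected payoff is $\mathrm{val}_I(x)$.

Consider a loss $F(x)=\sum_iw_iE_{R_i}(x_i)$ and a metric with diagonal blocks $m_vG(x_v)$ and $w_iG_0(x_{i0})$. Whatever the signature, the flow $\dot x=-\nabla^GF$ has the form (1). Up to the degree weights, Achab's metric takes $G$ to be the identity and $G_0$ to be minus the Fisher matrix.

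Conversely, doubling the states and setting
$$E_R(x_i,x_i')=-\langle x_i',f_R(x_i)\rangle,\qquad G=G_0=\begin{pmatrix}0&I_d\\I_d&0\end{pmatrix}$$
recovers any given rule on the invariant set $\{x'=0\}$. So understanding indefinite metrics requires understanding all local rules, including those with no decreasing energy and no symmetric Jacobian.

### 1.2 Repulsion and chaos

Let $\phi^t$ be the flow of (1) on consistent arrays. The Lyapunov exponent of a trajectory $x$, and its exponent over windows of length $T$, are
$$\lambda(x)=\limsup_{t\to\infty}\frac1t\log\|D\phi^t(x(0))\|,\qquad\lambda_T(x)=\limsup_{N\to\infty}\frac1{NT}\sum_{n<N}\log\|D\phi^T(x(nT))\|.$$
By submultiplicativity, $\lambda\leqslant\lambda_T$.

**Definition 2** (Rates). A trajectory on $I$ is *$(c,s)$-bad* if $\mathrm{opt}(I)\geqslant c$ and $\mathrm{val}_I(x(t))\leqslant s$ for all $t\geqslant0$. The *repulsion rate* and the *chaos rate* of a rule are
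$$\boxed{\kappa(c,s)=\inf_I\ \inf_{x\text{ bad on }I}\lambda(x)}\qquad\text{and}\qquad\boxed{\chi=\inf_{T>0}\ \sup_I\ \inf_{x\text{ on }I}\lambda_T(x)}.$$

The condition $\kappa>0$ says that wrong answers are uniformly unstable. It extends the strict saddle property beyond gradient flows.

The condition $\chi>0$ says much more than the existence of saddles. However long the window, some instance has no calm trajectory at all: every equilibrium, cycle and quasi-periodic motion amplifies errors exponentially. In particular, $\chi\leqslant0$ for a Euclidean gradient flow with an interior local minimizer on every instance. The same holds whenever all the maps $-f_R$ are monotone.

### 1.3 Threshold

**Theorem 3** (Onset of chaos). *Let $c\in(0,1]$.*

*(I) If some instance has $\mathrm{sdp}\geqslant c$ and $\mathrm{opt}\leqslant s$, in particular if $s>\mathrm{SDP}(c)$, then every local rule satisfies*
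$$\chi\geqslant\kappa(c,s).$$

*(II) If $s<\mathrm{SDP}(c')$ for some $c'<c$, then some Euclidean gradient rule satisfies*
$$\chi\leqslant0<\kappa(c,s).$$
*On every instance with $\mathrm{opt}\geqslant c$, almost all of its trajectories eventually have value above $s$.*

For $c<1$, the threshold is therefore exactly $\mathrm{SDP}(c)$. For Max-Cut, the corresponding ratio $\inf_c\mathrm{SDP}(c)/c$ is $0.878\ldots$ [Goemans and Williamson, 1995, Feige and Schechtman, 2002].

**Earlier work.** Ercsey-Ravasz and Toroczkai [2011] observed transient chaos in an analog SAT solver and proposed it as the dynamical form of hardness. Di Ventra and Traversa [2017] argued that their machines avoid chaos when a solution exists. Theorem 3 addresses this question for a whole class of solvers, although those two systems lie outside the class.

Raghavendra [2008] identified the same curve as the limit of polynomial-time algorithms under the Unique Games Conjecture, of which a proof was announced by OpenAI [2026]. Theorem 3 uses no complexity assumption.

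Karalias et al. [2026] show that gradient descent on the multilinear SAT loss preserves subspaces that may contain no solution. What matters here is the stability of such subspaces, a viewpoint borrowed from synchronization theory [Pecora and Carroll, 1998]. Our main new tool is Lemma 5, which controls that stability for all rules at once.

**Scope.** The instance in part (I) grows with the window $T$. We do not prove a positive infinite-time exponent on a single finite instance. Unbounded clause weights, nonsmooth forces and unnormalized sums over constraints are not covered.

## 2 Above the threshold

### 2.1 Two instances

Fix an instance $I$ with $\mathrm{opt}(I)\leqslant s$ and an SDP solution of value at least $c$. We build an instance $B$ with no good assignment and an instance $J$ with a planted one. Every trajectory of $B$ will lift to $J$, and every instability of the lift will already be present in $B$.

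Let $\mu_v(a)=|u_{v,a}|^2$. This is the $j$-th marginal of $\mu_i$ whenever $(i,j)\sim v$. By the Gram constraints, the map $\mathbf 1_{\{\alpha_j=a\}}\mapsto u_{v_{ij},a}$ preserves inner products. After enlarging the finite-dimensional space $\mathcal H$ that contains the vectors, it extends to an isometry
$$U_i:L^2(\mu_i)\to\mathcal H.$$
Let $P_v$ be the orthogonal projection onto the span of $(u_{v,a})_{a\in D}$. Then
$$U_i\,\mathbb E[\varphi\mid\alpha_j]=P_vU_i\varphi\qquad\text{for }(i,j)\sim v.\tag{2}$$

**Lemma 4.** *For every $\delta>0$, there are a finite set $\Omega$ with uniform measure, an isometry $W:\mathcal H\to L^2(\Omega)$, and partitions $(\mathcal P_v)_{v\in V}$ of $\Omega$ with the following properties. All blocks have size at least $1+\dim\mathcal H/\delta^2$, and the conditional expectation $\Pi_v$ given $\mathcal P_v$ satisfies*
$$\|\Pi_vW-WP_v\|\leqslant\delta.$$

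*Proof.* Let $\zeta$ be a standard Gaussian vector in $\mathcal H$ and put $Wu=\langle u,\zeta\rangle$. This is an isometry, and $\mathbb E[Wu\mid P_v\zeta]=WP_vu$. By martingale convergence, the identity holds with arbitrarily small error if we condition instead on a fine enough finite partition $\mathcal P_v$ determined by $P_v\zeta$.

Replace $W$ by its conditional expectation on a fine finite partition that refines all the $\mathcal P_v$. The probability space is now finite. Perturb its positive probabilities to rational ones, and restore the isometry by passing to $W(W^*W)^{-1/2}$. Each step causes an arbitrarily small error in operator norm, because $\dim\mathcal H<\infty$. Finally, split the atoms into sufficiently many points of equal mass. □

Let $\mathfrak S$ be the symmetric group of $\Omega$, acting orthogonally on $L^2(\Omega)$. Let $\mathfrak S_v$ be the subgroup that preserves each block of $\mathcal P_v$.

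**Unplanted instance.** The variables of $B$ are the pairs $(v,g\mathfrak S_v)$. For each $i$ and $g\in\mathfrak S$, it has a constraint $(i,g)$ of weight $w_i/|\mathfrak S|$ and payoff $R_i$, on the variables $(v_{ij},g\mathfrak S_{v_{ij}})_j$. For fixed $g$, these constraints form a copy of $I$. Hence
$$\mathrm{opt}(B)\leqslant s.$$

**Planted instance.** The variables of $J$ are the triples $(v,g\mathfrak S_v,a)$ with $\mu_v(a)>0$. For each $(i,g)$ and each $\alpha$ in the support of $\mu_i$, it has a constraint of weight $w_i\mu_i(\alpha)/|\mathfrak S|$ and payoff $R_i$, on the variables $(v_{ij},g\mathfrak S_{v_{ij}},\alpha_j)_j$. Assigning to each variable its third coordinate shows that
$$\mathrm{opt}(J)\geqslant c.$$

The first construction is a finite relative of the geometric gap instances of Feige and Schechtman [2002] and of the Gaussian rounding of Raghavendra [2008]. The second plants an assignment along local distributions, as Yoshida [2011] does for the basic linear program.

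### 2.2 Containment

We view an element of $\mathcal L_B$ as a family of functions $h_{ij}:\mathfrak S\to\mathbb R^d$, and an element of $\mathcal L_J$ as a family of functions $h_{ij}:\mathfrak S\to L^2(\mu_i)\otimes\mathbb R^d$. Define $\Theta:\mathcal L_J\to\mathcal L_B\otimes L^2(\Omega)$ by
$$\boxed{(\Theta h)_{ij}(g)=g\,W\,U_i\,h_{ij}(g)}.$$
This is an isometry. Operators on $\mathcal L_B$ act on the tensor product through its first factor, with the same norm.

**Lemma 5** (Containment). *We have $\|Q_B\Theta-\Theta Q_J\|\leqslant2\delta$.*

*Proof.* All three maps treat the $d$ coordinates separately, so we may take $d=1$. Both projections fix the entries with $j=0$, where the difference vanishes. For $v\in V$, put
$$H_v(g)=\sum_{(i,j)\sim v}\frac{w_i}{m_v}\,U_ih_{ij}(g)\in\mathcal H.$$
Let $\gamma$ be uniform in $\mathfrak S_v$. For $(i,j)\sim v$, the definitions and Eq. (2) give
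$$(Q_B\Theta h)_{ij}(g)=g\,\mathbb E_\gamma[\gamma WH_v(g\gamma)],\qquad(\Theta Q_Jh)_{ij}(g)=g\,\mathbb E_\gamma[WP_vH_v(g\gamma)].$$
Since $\gamma\Pi_v=\Pi_v$,
$$\gamma W-WP_v=\gamma(1-\Pi_v)W+(\Pi_vW-WP_v).$$
The second term has norm at most $\delta$.

For the first term, let $(e_l)$ be an orthonormal basis of $\mathcal H$ and put $\psi_l=(1-\Pi_v)We_l$. This vector has norm at most $1$ and sums to zero on each block. A uniformly permuted zero-sum vector $\psi$ on $b$ points has mean zero. Its covariance operator is $|\psi|^2/(b-1)$ times the projection onto zero-sum vectors. The blocks are permuted independently, so every unit vector $\varphi\in L^2(\Omega)$ satisfies
$$\sum_l\mathbb E_\gamma\langle\varphi,\gamma\psi_l\rangle^2\leqslant\dim\mathcal H\cdot\frac{\delta^2}{\dim\mathcal H}=\delta^2.$$
By Cauchy–Schwarz,
$$\big\langle\varphi,\mathbb E_\gamma[\gamma(1-\Pi_v)WH_v(g\gamma)]\big\rangle=\mathbb E_\gamma\sum_l\langle\varphi,\gamma\psi_l\rangle\langle e_l,H_v(g\gamma)\rangle\leqslant\delta\big(\mathbb E_\gamma|H_v(g\gamma)|^2\big)^{1/2}.$$
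We add the two terms, square, and sum over all entries. Jensen's inequality then yields
$$\|Q_B\Theta h-\Theta Q_Jh\|^2\leqslant4\delta^2\sum_vm_v\,\mathbb E_g|H_v(g)|^2\leqslant4\delta^2\|h\|^2.\qquad\square$$

### 2.3 Analysis

The instances $B$ and $J$ do not depend on the rule, not even on its dimension.

**Proposition 6.** *Consider a local rule with $\|Df_R\|\leqslant L$ on $K^{k+1}$ for all $R$. Every trajectory $x$ on $B$ lifts to a $(c,s)$-bad trajectory $\widetilde x$ on $J$ such that, for all $T>0$,*
$$\lambda_T(\widetilde x)\leqslant\lambda_T(x)+\frac{2\delta e^{3LT}}T.$$

*Proof.* Give the variable $(v,g\mathfrak S_v,a)$ the state of $(v,g\mathfrak S_v)$, and give the constraint $(i,g,\alpha)$ the belief state of $(i,g)$. On arrays that do not depend on $\alpha$, the projection $Q_J$ acts as $Q_B$. So $\widetilde x$ is a trajectory. The expected payoff of a constraint depends only on the states of its variables, hence
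$$\mathrm{val}_J(\widetilde x(t))=\mathrm{val}_B(x(t))\leqslant\mathrm{opt}(B)\leqslant s.$$

Let $M(t)$ and $\widetilde M(t)$ be the derivatives of $f$ at $x(t)$ and $\widetilde x(t)$. They are block diagonal, with norms at most $L$. The block of $(i,g,\alpha)$ equals that of $(i,g)$, and it acts only on the index $j$ and on $\mathbb R^d$. The map $gWU_i$ touches neither of these. Therefore
$$M\Theta=\Theta\widetilde M.$$

Shift time so that a given window is $[0,T]$, and solve
$$\dot\Phi=Q_BM\Phi,\quad\Phi(0)=Q_B,\qquad\qquad\dot{\widetilde\Phi}=Q_J\widetilde M\widetilde\Phi,\quad\widetilde\Phi(0)=Q_J.$$
Then $\|\Phi(T)\|$ and $\|\widetilde\Phi(T)\|$ are the norms of the derivatives of the two flows over this window. The difference $\Xi=\Phi\Theta-\Theta\widetilde\Phi$ satisfies
$$\dot\Xi=Q_BM\,\Xi+(Q_B\Theta-\Theta Q_J)\widetilde M\widetilde\Phi.$$
By Lemma 5, $\|\Xi(0)\|\leqslant2\delta$ and the last term has norm at most $2\delta Le^{Lt}$. Grönwall's inequality gives $\|\Xi(T)\|\leqslant2\delta(1+LT)e^{LT}\leqslant2\delta e^{2LT}$. Since $\Theta$ is an isometry and $\|\Phi(T)\|\geqslant e^{-LT}$,
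$$\|\widetilde\Phi(T)\|\leqslant\|\Phi(T)\|+2\delta e^{2LT}\leqslant\|\Phi(T)\|\,(1+2\delta e^{3LT}).$$
It remains to take logarithms and average over the windows. □

*Proof of Theorem 3-(I).* Fix $T$. Every trajectory $x$ on $B$ satisfies
$$\kappa(c,s)\leqslant\lambda(\widetilde x)\leqslant\lambda_T(\widetilde x)\leqslant\lambda_T(x)+2\delta e^{3LT}/T.$$
Letting $\delta\to0$ gives $\sup_I\inf_x\lambda_T(x)\geqslant\kappa(c,s)$. This holds for every $T$. □

A rule without chaos is thus arbitrarily close to having a spurious attractor.

**Corollary 7** (Spurious attractors). *In the setting of Theorem 3-(I), let $\chi\leqslant0$ and $\eta>0$.*

*(i) Some $(c,s)$-bad trajectory $\widetilde x$ attracts a neighborhood of its initial point once $-\eta(x-\widetilde x(t))$ is added to (1).*

*(ii) Suppose that $K$ is convex, and that $\chi\leqslant0$ still holds when its inner infimum is restricted to equilibria. Then there are local rules arbitrarily $C^1$-close to the given one that have a $(c,s)$-bad hyperbolic sink.*

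*Proof.* (i). Choose $T$ such that every instance has a trajectory with $\lambda_T<\eta/2$. For small $\delta$, Proposition 6 gives a bad trajectory with $\lambda_T(\widetilde x)<\eta$. It remains a solution after the perturbation, and the derivative over each window is multiplied by $e^{-\eta T}$.

The new norms $a_n$ are bounded away from zero, and $\limsup_N\frac1N\sum_{n<N}\log a_n<-\varepsilon$ for some $\varepsilon>0$. By uniform continuity of $Df$, close enough to $\widetilde x$ the $n$-th window multiplies the distance to $\widetilde x$ by at most $a_ne^\varepsilon$. The partial products of these factors are bounded and tend to zero.

(ii). Now $\widetilde x$ is an equilibrium, and its eigenvalues have real part below $\eta$. Let $Y\subset K$ be the finite set of its entries, and let $\beta$ be a bump function equal to $1$ near $0$. Put
$$p(z)=-\eta\sum_{y\in Y}\beta\big((z-y)/r\big)\,(z-y),$$
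with $r\leqslant1$ so small that the supports are disjoint. Add $p(x_{ij})$ to the $j$-th component of each $f_R$. This changes the rule by $O(\eta)$ in $C^1$ norm, and it preserves invariance because $K$ is convex. It fixes $\widetilde x$ and shifts all its eigenvalues by $-\eta$. □

## 3 Below the threshold

### 3.1 Method

We use a penalized low-rank factorization of the SDP, in the spirit of Burer and Monteiro [2003] and Yau et al. [2023]. The constant-rank analysis adapts an averaging idea of Mei et al. [2017].

Choose $0<\varepsilon<c/4$ with $\mathrm{SDP}(c-4\varepsilon)-2\varepsilon>s$. A penalty $\Lambda$ and then a rank $r$ will be fixed below. For a symmetric matrix $X$, with the Frobenius norm, let
$$\varphi^0_R(X)=\min_\mu\left\{1-\mathbb E_\mu R+\Lambda\|X-X(\mu)\|^2\right\}.$$
This is a Moreau envelope. It is convex, and its gradient is $2\Lambda$-Lipschitz and equals $2\Lambda(X-X(\mu))$ at a minimizing $\mu$.

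Let $\varphi_R$ be its convolution with a sufficiently narrow centered Gaussian. Then $\varphi_R$ is convex and real analytic, with
$$\varphi_R^0\leqslant\varphi_R\leqslant\varphi^0_R+\varepsilon,\qquad\nabla^2\varphi_R\preceq2\Lambda,\qquad\nabla\varphi_R(X)=2\Lambda(X-\overline X),$$
where $\overline X$ depends on $X$ and has entries in $[0,1]$.

The state of a variable is $x_v=(p_v,Z_v)\in\mathbb R^D\times\mathbb R^{D\times r}$. Its rows are the vectors $u_{v,a}\in\mathbb R^{1+r}$, and $u_0=(1,0)$. For a constraint $i$, stack these into $p_i=(1,p_{v_{i1}},\dots,p_{v_{ik}})$ and $Z_i=(0,Z_{v_{i1}},\dots,Z_{v_{ik}})$. We define
$$\boxed{F(x)=\sum_iw_i\,\varphi_{R_i}(X_i)}\quad\text{where}\quad X_i=p_ip_i^\intercal+Z_iZ_i^\intercal.$$
Let $f_R$ be minus the gradient of the energy $\varphi_R(X_i)$ with respect to the states. Then (1) is the gradient flow of $F$ for the norm of $\mathcal L_I$. The belief states do not move.

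**Invariant ball.** Scaling the state of one variable changes the energy of a constraint at rate
$$2\Lambda\sum_{a,b}n_{ab}X_{ab}(X_{ab}-\overline X_{ab}),$$
where $n_{ab}\in\{0,1,2\}$ counts the indices belonging to that variable. Each product $X_{ab}(X_{ab}-\overline X_{ab})$ is at least $-1/4$, and one diagonal entry with $n_{aa}=2$ is at least $|x_v|^2/|D|$. So the rate is positive once $|x_v|\geqslant r_0$, where $r_0$ depends only on $k$ and $|D|$. We take $K$ to be the ball of radius $r_0$.

### 3.2 Analysis

We use the robustness theorem of Raghavendra and Steurer [2009]: for every $\varepsilon>0$ there is $\delta_0=\delta_0(\varepsilon,k,|D|)>0$ with the following property. If vectors, with $|u_0|=1$, and distributions satisfy each Gram constraint within $\delta_0$ and have objective value $c'$, then the instance has $\mathrm{sdp}\geqslant c'-\varepsilon$. We set $\Lambda=2/(\varepsilon\delta_0^2)$. The next proof also uses their idea of merging nearby vectors.

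**Lemma 8.** *For every $r$, there is a read-out such that, on all instances, $F(x)\leqslant1-c+2\varepsilon$ implies $\mathrm{val}_I(x)>s$.*

*Proof.* Round the states to a finite net $Y\subset K$, so fine that each energy changes by at most $\varepsilon$. Call *profile* a distribution on $\Gamma\times Y^k$ of mean energy at most $1-c+3\varepsilon$. A state as in the statement yields a profile.

Given a profile, form an instance on $Y\times[N]$ by drawing a constraint from the profile and attaching $k$ distinct uniform indices. Delete the constraints of energy above $2/\varepsilon$. They have weight at most $\varepsilon$, and deleting them does not increase the mean energy. In the remaining instance, the distributions that attain $\varphi^0_R$ satisfy the Gram constraints within $\delta_0$ and have objective value at least $c-3\varepsilon$. Its SDP value is thus at least $c-4\varepsilon$.

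Hence the full instance has an assignment of payoff at least $\mathrm{SDP}(c-4\varepsilon)-\varepsilon$. Let $\rho(y)$ be the empirical distribution of this assignment on $\{y\}\times[N]$. For $N\geqslant k^2/\varepsilon$, the map $\rho$ earns at least $\mathrm{SDP}(c-4\varepsilon)-2\varepsilon$ on the profile.

Profiles form a compact convex set, and the payoff vectors of the maps $\rho$ form a compact subset of $\mathbb R^{\Gamma\times Y^k}$. By the minimax theorem, one mixture of maps $\rho$ earns this amount on all profiles. □

Put $C=k(1+r_0)^2$ and fix $r\geqslant8\Lambda C^2/\varepsilon$.

**Lemma 9.** *If $\mathrm{opt}(I)\geqslant c$, then at every equilibrium with $F\geqslant1-c+2\varepsilon$ the Hessian of $F$ has an eigenvalue at most $-\varepsilon/C$.*

*Proof.* Let $\sigma$ be an optimal assignment and $\Delta_v=\mathbf e_{\sigma_v}-p_v$. Stack these vectors into $\Delta_i$, with first entry $0$. Put $S_i=\nabla\varphi_{R_i}(X_i)$ and $X_i^*=(p_i+\Delta_i)(p_i+\Delta_i)^\intercal$, so that
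$$X_i^*-X_i=\Delta_i\Delta_i^\intercal+\left(p_i\Delta_i^\intercal+\Delta_ip_i^\intercal-Z_iZ_i^\intercal\right).$$
The parenthesis is the derivative of $X_i$ in the direction $(\Delta,-Z/2)$, along which $F$ is stationary. By convexity,
$$\sum_iw_i\Delta_i^\intercal S_i\Delta_i=\sum_iw_i\langle S_i,X_i^*-X_i\rangle\leqslant(1-c+\varepsilon)-F\leqslant-\varepsilon.$$
For $l\in[r]$, let $h^l$ be the direction $(0,\Delta\mathbf e_l^\intercal)$. Then
$$D^2F[h^l,h^l]\leqslant-2\varepsilon+8\Lambda\sum_iw_i|\Delta_i|^2|Z_i\mathbf e_l|^2.$$
Both $|\Delta_i|^2$ and $\|Z_i\|^2$ are at most $C$. The average over $l$ is therefore at most $-\varepsilon$, while $\|h^l\|^2\leqslant C$. □

*Proof of Theorem 3-(II).* On any instance, a minimizer of $F$ over the invariant set is an equilibrium, and its variable states are interior to $K$. The Jacobian there is symmetric and negative semidefinite. Hence $\chi\leqslant0$.

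A bounded trajectory of an analytic gradient flow converges to an equilibrium [Łojasiewicz, 1984]. If the trajectory is bad, Lemma 8 shows that its limit has $F\geqslant1-c+2\varepsilon$. When $A(t)\to A_\infty$, the top Lyapunov exponent of $\dot h=A(t)h$ is the largest real part of an eigenvalue of $A_\infty$ (Perron's theorem, see Coppel [1965]). So Lemma 9 gives $\kappa(c,s)\geqslant\varepsilon/C$.

Finally, the initial points that converge to a linearly unstable equilibrium form a null set (Lee et al. [2019], applied to the time-one map). All other trajectories eventually have $F<1-c+2\varepsilon$, and Lemma 8 applies. □

## 4 Boolean satisfiability

### 4.1 Seven eighths

Let $\Gamma$ consist of the clauses on three distinct variables. A random assignment shows that $\mathrm{opt}\geqslant7/8$ on every instance.

The formula made of all eight clauses on three variables has $\mathrm{opt}=7/8$. Let $\mu_i$ be uniform on the four assignments that make an odd number of literals of clause $i$ true. Its pair marginals are uniform. So the constant function and the indicators of the events $\{\sigma_v=a\}$ in $L^2(\{0,1\}^3)$ form an SDP solution of value $1$.

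**Corollary 10.** *Every local rule for 3-SAT satisfies $\chi\geqslant\kappa(1,7/8)$. If $\chi\leqslant0$, then Corollary 7 applies with a satisfiable formula and a trajectory that satisfies exactly $7/8$ of its clauses in expectation.*

### 4.2 A complete solver

We now show that a chaotic rule can solve 3-SAT. As in Moser and Tardos [2010], the variables of violated clauses are pushed toward fresh values. Here these values come from a deterministic generator.

**Generator.** Let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with expanding eigenvalue $\nu$ and eigenvector $e$. Let
$$\Sigma=(\mathbb T^2\times\mathbb R)\,/\,\big((p,t+1)\sim(Ap,t)\big),$$
and let $\mathsf X$ generate translation in $t$. For $\omega=(p,t)$ and $\tau\in\mathbb R$, write $\omega+\tau=(p+\tau\nu^{-t}e,t)$. Flowing along $\mathsf X$ for time $t$ multiplies $\tau$ by $\nu^t$.

Fix two distinct periodic orbits $\gamma_{+1}$ and $\gamma_{-1}$. The stable lines of $A$ are dense in $\mathbb T^2$, so every segment $\{\omega+\tau\}$ contains points forward asymptotic to either orbit. Choose a smooth $b:\Sigma\to[-1,1]$ equal to $\pm1$ near $\gamma_{\pm1}$. Choose also a smooth $\psi:\mathbb R\to[0,\infty)$ that is positive exactly on $(0,\infty)$.

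**Algorithm.**

1. Initialization: give each variable a state $(\omega_v,z_v)\in\Sigma\times[-1,1]$. Its two literals have values $\pm z_v$.
2. Dynamics: for a clause with literal values $\ell_{i1},\ell_{i2},\ell_{i3}$, put $\theta_i=\prod_j\psi(\frac12-\ell_{ij})$. With $b_v=b(\omega_v)$, run
$$\dot\omega_v=\frac{2L}{\log\nu}\mathsf X(\omega_v),\qquad\dot z_v=(b_v-z_v)\sum_{(i,j)\sim v}\frac{w_i}{m_v}\theta_i+\psi(b_vz_v)\,z_v(1-z_v^2).\tag{3}$$
3. Read-out: declare $v$ true if $z_v\geqslant0$.

The constant $L>0$ is chosen so that replacing $(\omega,z)$ by $(\omega+\tau,z')$ changes each $\dot z_v$ by at most $L(|\tau|_\infty+|z'-z|_\infty)$. Because of the averaging, it does not depend on the formula. After embedding $\Sigma$ in a Euclidean space and extending the forces smoothly, (3) is a local rule.

**Theorem 11** (Completeness). *On every satisfiable formula, and from almost every initial state, the read-out of (3) is eventually constant and satisfies the formula. Moreover, $\kappa(1,s)\geqslant2L$ for all $s$.*

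*Proof.* The generators expand at rate $2L$ along every trajectory, which gives the last claim.

Let $\mathcal Z$ be the set of $z$ for which every clause has a literal of value at least $1/2$. Let $\mathcal O\subset\mathcal Z$ be the open set defined by strict inequalities. On $\mathcal Z$ all the $\theta_i$ vanish, and the remaining term of (3) preserves signs and never decreases $|z_v|$. So both sets are forward invariant, and a trajectory inside them has a constant, satisfying read-out.

Let $\mathcal N$ be the set of states from which $z$ never enters $\mathcal O$. It is closed and forward invariant. Suppose that it has positive measure. We follow a standard density-point argument along unstable leaves.

*Sheets.* Fix $\varrho>0$ so small that $b(\omega+\tau)=\pm1$ whenever $|\tau|\leqslant\varrho$ and $\omega$ is close enough to $\gamma_{\pm1}$. A *sheet* is a set
$$\{(\omega+\tau,h(\tau)):\tau\in[-\varrho,\varrho]^V\}$$
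with $h$ $1$-Lipschitz in the sup norm. By Arzelà–Ascoli, sheets form a compact family. Two solutions whose generators initially differ by $\tau$ satisfy
$$|z'(t)-z(t)|_\infty\leqslant e^{Lt}|z'(0)-z(0)|_\infty+(e^{2Lt}-e^{Lt})|\tau|_\infty.\tag{4}$$
The last term is absent if their inputs $b_v$ agree throughout. By (4), the part of a sheet over a subcube of radius $\varrho e^{-2Lt}$ is mapped at time $t$ onto a sheet.

*Step 1: $\mathcal N$ contains a sheet.* By Fubini's theorem and the Lebesgue density theorem, there is $(\omega,z)$ such that $0$ is a density point of $\{\tau:(\omega+\tau,z)\in\mathcal N\}$. Flow the cube of radius $\varrho e^{-2Lt}$ for time $t$. The expansion in $\tau$ is linear, so the fraction of the resulting sheet outside $\mathcal N$ tends to zero. Since $\mathcal N$ is closed, it contains any limit of these sheets.

*Step 2: $\mathcal N$ contains a sheet on which $h$ is a constant in $\mathcal Z$.* Let $\sigma\in\{\pm1\}^V$ satisfy the formula. Choose an interior point of the sheet at which each $\omega_v$ is asymptotic to $\gamma_{\sigma_v}$. After some time $t_0$, its inputs are $b_v=\sigma_v$.

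From then on, both terms of (3) contribute nonnegatively to $\sigma_v\dot z_v$. So $z$ converges to a point $z^\infty$ at which both terms vanish. If $\theta_i(z^\infty)>0$, then $z^\infty_v=\sigma_v$ for all variables of clause $i$. One of its literals then equals $1$, which forces $\theta_i(z^\infty)=0$. Hence $z^\infty\in\mathcal Z$.

Now flow the subcube of radius $\varrho e^{-2Lt}$ around the chosen point for time $t$. If $t_0$ is large enough, all its points have input $\sigma$ during $[t_0,t]$. By (4) without its last term, the image has Lipschitz constant at most $e^{-L(t-t_0)}$. Any limit as $t\to\infty$ is a sheet in $\mathcal N$ with $h\equiv z^\infty$.

*Step 3.* On this sheet, choose a point at which $\omega_v$ is asymptotic to $\gamma_{\operatorname{sgn}(z_v^\infty)}$ whenever $z_v^\infty\neq0$. Its trajectory stays in $\mathcal Z$, and every nonzero $z_v$ tends to $\pm1$. It therefore enters $\mathcal O$, contradicting the definition of $\mathcal N$. □
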